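# How small can an exact completely positive formulation of sparse standard quadratic optimization be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a quadratic form over the points of the standard simplex in $\mathbb R^n$ with at most $\rho$ nonzero entries is equivalent to a linear problem over the completely positive cone. Bomze, Peng, Qiu and Yıldırım give two such formulations, of orders $4n+1$ and $3n+1$, and reduce the order of their doubly nonnegative relaxations to $2n+1$. We ask how far the exact formulations themselves can be reduced. We consider all formulations built, as theirs are, from auxiliary nonnegative variables, linear equations, and a quadratic form that is nonnegative on the resulting polyhedron. For fixed $\rho$, the smallest possible order is $n+\Theta(\log\log n)$ if $\rho=2$ and $n+\Theta(\sqrt{\log n})$ if $\rho\ge3$. For all $2\le\rho\le n-1$, it lies between $n+\rho$ and $n+O(\rho\log^6n)$. For $\rho=n-1$, it is exactly $2n-1$.

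***Keywords:*** Standard quadratic optimization, cardinality constraint, copositive optimization, extended formulation, lower bounds

**AMS Subject Classification:** 90C11, 90C20, 90C25

## 1 The question — introduction and some motivation

Given a symmetric $n\times n$ matrix $Q$ and $\rho\in\{1,\dots,n\}$, the sparse Standard Quadratic optimization Problem (sparse StQP) is

$$\ell_\rho(Q):=\min\{x^\top Qx: x\in F_\rho\},\qquad F_\rho:=\{x\in\mathbb R^n_+: e^\top x=1,\ \|x\|_0\le\rho\}.$$

Here $e$ is the all-ones vector, and $\|x\|_0$ counts the nonzero entries of $x$. A typical application is portfolio selection with a limit on the number of assets.

For $\rho=n$, this is a linear problem over the cone $\mathcal{CP}_n$ of completely positive matrices of order $n$ [5]. For general $\rho$, Bomze, Peng, Qiu and Yıldırım [7] derive exact formulations over $\mathcal{CP}_{4n+1}$ and $\mathcal{CP}_{3n+1}$. They show that both doubly nonnegative (DNN) relaxations can be rewritten in order $2n+1$, with large computational gains. The exact formulations keep their original size. This leaves a natural question:

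> *How many additional rows and columns does the sparsity constraint cost in an exact completely positive formulation?*

One might expect the answer to be at least $\log_2\binom n\rho$. Every mixed-binary linear model of $F_\rho$ needs that many binary variables, because two points with different supports of size $\rho$ have an infeasible midpoint (cf. [23]). For fixed $\rho$ the true answer is much smaller, and its growth rate changes between $\rho=2$ and $\rho=3$.

### 1.1 Literature review and contributions

The formulations in [7] rest on Burer's theorem [9] and on its version for complementarity constraints [6]. Their exactness comes from a mechanism studied in general in [2, 21]: a quadratic constraint that is nonnegative on the linear part of the model cuts out a face of the cone. Compact ways of writing the constraints of Burer's formulation are compared in [4]. The smallest earlier exact formulation of the sparse StQP that we know is the one of order $3n+1$ in [7].

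Later work has reduced the size of relaxations. Hou, Tang and Toh [20] extend the reduction of [7] to general mixed-binary problems. Semidefinite relaxations of sparse problems with a matrix of order $n$ or $n+1$ appear in [10, 19]. These are not exact in general.

Conic lifts are treated abstractly in [17]. Fiorini et al. [11] obtain completely positive lifts of polynomial size by simulating circuits, and we borrow that idea. Logarithmic mixed-integer models [26] reduce the number of binary variables, whereas the order of the cone counts all continuous and slack variables as well. A discrete analogue of our question is the number of auxiliary variables in quadratizations [1]. We know of no earlier lower bound for the sparse StQP beyond the trivial order $n$.

Let $n+m(n,\rho)$ be the smallest order of an exact formulation, as defined in Section 2. We prove the following.

(i) $m(n,2)=\Theta(\log\log n)$.

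(ii) $m(n,\rho)=\Theta(\sqrt{\log n})$ for every fixed $\rho\ge3$.

(iii) $\rho\le m(n,\rho)\le O(\rho\log^6n)$ for all $2\le\rho\le n-1$.

(iv) $m(n,n-1)=n-1$ for $n\ge 3$.

Several standard tools enter the proofs. The constructions use McCormick inequalities [24], a concave penalty for binary variables [25], perfect hashing [12], and sorting networks inside a formulation [15]. The three-moment test for a single nonzero entry [13] and recovery by peeling [16] come from data streaming. One lower bound combines infinitesimal rotations of a factorization [22] with an iteration modeled on facial reduction [8].

### 1.2 Notation and organization of the paper

We write $[n]=\{1,\dots,n\}$, $e^i$ for the $i$th unit vector, $E=ee^\top$, and $O$ for a zero matrix. The symmetric matrices of order $N$ form the space $\mathcal S^N$, with trace inner product $\langle\cdot,\cdot\rangle$. The cone $\mathcal{CP}_N$ consists of all finite sums of matrices $zz^\top$ with $z\in\mathbb R^N_+$. The submatrix of $M$ with rows $I$ and columns $J$ is $M_{I,J}$. We put

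$$C_\rho=\{x\in\mathbb R^n_+:\|x\|_0\le\rho\}.$$

A $k$-set is a set with $k$ elements. Logarithms are to base 2, and constants in $O(\cdot)$ are absolute.

Section 2 defines exact formulations and states the main theorem. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses what remains open.

## 2 Exact completely positive formulations and their order

In this section, we fix the class of formulations and characterize exactness geometrically.

Write $z=(x,w)\in\mathbb R^n\times\mathbb R^m$, and call the entries of $w$ *auxiliary variables*. Superscripts, as in $Z^{xx}$, denote the corresponding blocks of a matrix. Given a matrix $B$ with $n+m$ columns and $H\in\mathcal S^{n+m}$, let

$$U=\ker B,\qquad K=U\cap\mathbb R^{n+m}_+,\qquad V=\{z\in K:z^\top Hz=0\}.$$

We call $(B,H)$ a *formulation* if $z^\top Hz\ge0$ for all $z\in K$. It is *exact* if, for every $Q\in\mathcal S^n$,

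$$\ell_\rho(Q)=\inf\big\{\langle Q,Z^{xx}\rangle:\ \langle E,Z^{xx}\rangle=1,\ \langle B^\top B,Z\rangle=0,\ \langle H,Z\rangle=0,\ Z\in\mathcal{CP}_{n+m}\big\}.\tag{1}$$

We denote by $m(n,\rho)$ the least $m$ for which an exact formulation exists.

Constants can be replaced by multiples of $e^\top x$, and several nonnegative quadratic forms can be added into one. The definition therefore covers every application of Burer's construction to a model containing $x$, with any number of linear, binary and complementarity constraints.

**Lemma 2.1.** *Let $(B,H)$ be a formulation.*

*(i) Let $Z=\sum_kz^k(z^k)^\top$ with all $z^k\ge0$. Then $\langle B^\top B,Z\rangle=\langle H,Z\rangle=0$ if and only if all $z^k$ lie in $V$.*

*(ii) If $z\in V$, $z'\in U$ and $\operatorname{supp}z'\subseteq\operatorname{supp}z$, then $z^\top Hz'=0$.*

*Proof.* In (i), the first equation says that all $z^k$ lie in $K$. The second is then a sum of nonnegative terms. In (ii), $z+\varepsilon z'\in K$ for small $|\varepsilon|$, so $(z+\varepsilon z')^\top H(z+\varepsilon z')$ has a local minimum at $\varepsilon=0$. ∎

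**Proposition 2.1.** *A formulation is exact if and only if the projection of $V$ onto the $x$-space is $C_\rho$.*

*Proof.* Let $G$ be the intersection of this projection with $F_n$. By Lemma 2.1(i), the right-hand side of (1) equals $\inf\{x^\top Qx:x\in G\}$. This proves sufficiency.

For necessity, let $U_J=\{z\in U:\operatorname{supp}z\subseteq J\}$ for $J\subseteq[n+m]$. By Lemma 2.1(ii), $V$ is the union of the polyhedral cones

$$\{z\in K\cap U_J: z^\top Hz'=0\text{ for all }z'\in U_J\}.$$

Hence $G$ is closed. For $y\in F_n$, the matrix $Q=(I-ey^\top)(I-ye^\top)$ satisfies $x^\top Qx=\|x-y\|^2$ on $F_n$. Exactness thus implies that each $y\in F_n$ has the same distance from $G$ as from $F_\rho$. So $G=F_\rho$. ∎

**Example 2.1.** (a) Take $w=(u,v)\in\mathbb R^{2n}$, the equations $u+v=(e^\top x)e$ and $e^\top u=\rho\,e^\top x$, and the form $v^\top(x+u)$. This is the smaller formulation of [7], without its redundant constant row and column. Thus $m(n,\rho)\le2n$.

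(b) The choices $H=E-I$ and $H=O$ give $m(n,1)=m(n,n)=0$.

(c) Take $w\in\mathbb R^{n-1}$, the equation $x_n=e^\top w$, and the form $\sum_{i<n}x_iw_i$. The projection of $V$ is $C_{n-1}$, so $m(n,n-1)\le n-1$.

(d) Let $D=\binom{\rho+1}2+1$, and let $q\ge\max\{\sqrt n,D-1\}$ be prime. Identify $[n]$ with points of the affine plane of order $q$, and fix $D$ directions. For each direction, sum $x$ along the $q$ parallel lines and apply (a) to the vector of sums. Any $\rho+1$ points lie on distinct lines in one of these directions, so the formulation is exact. For $n=10^4$ and $\rho=5$, it has $2Dq=3232$ auxiliary variables instead of $20000$.

We now state the main result.

**Theorem 2.1.** *Let $n\ge3$. Then $m(n,\rho)\ge\rho$ for $2\le\rho\le n-1$, with equality for $\rho=n-1$. Moreover,*

$$\tfrac12\log\log n\ \le\ m(n,2)\ \le\ 30\lceil\log\log n\rceil,$$

*and there is an absolute constant $C$ such that, for $3\le\rho\le n-1$,*

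$$\frac{\rho}{20}\sqrt{\log\frac{2n}{\rho}}\ \le\ m(n,\rho)\ \le\ C\min\Big\{\rho^2\big(\sqrt{\log n}+\log\rho\big),\ \rho\log^6n\Big\}.$$

The theorem follows from Example 2.1(c) and Propositions 3.1–3.3 and 4.1–4.3.

## 3 Three small exact formulations

In this section, we prove the upper bounds. Throughout, $n\ge3$ and $2\le\rho\le n-1$.

### 3.1 From programs to formulations

A *program of size $s$* is a list of at most $s$ variables $y_1,y_2,\dots$, each of one of three kinds:

- a *bit*, which ranges over $\{0,1\}$;
- a *weight*, which ranges over $[0,1]$;
- a *switch*, defined as $\beta a$, where $\beta$ is an earlier bit and $a$ is an affine function of $x$ and the earlier variables.

The program may also impose at most $s$ affine inequalities and any number of affine equations on $(x,y)$. A *run* is a pair $(x,y)$ with $x\in F_n$ that satisfies all these conditions.

Affine expressions do not add to the size. Multiplying one by an integer given by $b$ bits takes $b$ switches. A Boolean circuit with $g$ gates takes size $O(g)$, since a negation is affine and a conjunction is a switch, which we equate to a new bit.

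**Lemma 3.1.** *Consider a program of size $s$ and a polynomial $q_0(x,y)$ of degree at most two that is nonnegative on all runs. If*

$$F_\rho=\{x:\ (x,y)\text{ is a run with }q_0(x,y)=0\text{ for some }y\},$$

*then $m(n,\rho)\le5s$.*

*Proof.* The set $R$ of runs is nonempty and bounded. Choose $\Gamma$ such that $|a|\le\Gamma$ on $R$ for every switch $y_t=\beta a$. Relax each bit to $[0,1]$, and replace each switch by

$$-\Gamma\beta\le y_t\le\Gamma\beta,\qquad-\Gamma(1-\beta)\le a-y_t\le\Gamma(1-\beta).$$

This defines a polytope $P$. The runs are exactly the points of $P$ at which

$$\pi:=\sum_{\text{bits }\beta}\beta(1-\beta)$$

vanishes.

We claim that $\operatorname{dist}(z,R)\le c\,\pi(z)$ on $P$ for some constant $c$. For a binary pattern $\bar\beta$ of the bits, the function $\lambda=\sum|\beta-\bar\beta|$ is affine and nonnegative on $P$. Let $\gamma>0$ be a lower bound for all positive values that these finitely many functions take at vertices of $P$.

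Given $z\in P$, round its bits to obtain $\bar\beta$, so that $\lambda(z)\le2\pi(z)$. Write $z$ as a convex combination of vertices. Those with $\lambda>0$ have total weight at most $\lambda(z)/\gamma$. If some vertex has $\lambda=0$, moving this weight to it produces a run. Otherwise $\lambda(z)\ge\gamma$, and we take any run. In both cases,

$$\operatorname{dist}(z,R)\le\operatorname{diam}(P)\,\lambda(z)/\gamma,$$

which proves the claim.

Let $\Lambda$ be a Lipschitz constant of $q_0$ on $P$, and put $q=q_0+(\Lambda c+1)\pi$. Then $q\ge\pi\ge0$ on $P$. The zeros of $q$ in $P$ are exactly the runs with $q_0=0$.

Apart from $x\ge0$, the polytope $P$ is given by at most $5s$ inequalities. Let $w$ be the vector of their slacks. Each $y_t$ is an affine function of $(x,w)$. Replacing constants by multiples of $e^\top x$, we can therefore identify $P$ with

$$\{z=(x,w)\ge0:\ Bz=0,\ e^\top x=1\}$$

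for some $B$, and $q$ with a quadratic form $z^\top Hz$. Since $P$ is bounded, $K$ is the cone generated by $P$. Proposition 2.1 now applies. ∎

### 3.2 The case $\rho=2$

The first construction selects the scale of the distance between two points, without identifying the points.

**Proposition 3.1.** $m(n,2)\le30\lceil\log\log n\rceil$.

*Proof.* Let $b=\lceil\log\log n\rceil$ and $L=2^b$. Assign distinct strings $\sigma(i)\in\{0,1\}^L$ to the indices $i\in[n]$, and set

$$t_i=\sum_{l=0}^{L-1}\sigma_l(i)4^l,\qquad\delta_{ij}=|t_i-t_j|.$$

For $i\ne j$, let $l(i,j)$ be the highest position at which the two strings differ. Then $2/3<\delta_{ij}/4^{l(i,j)}<4/3$.

For $k\in\{0,\dots,L-1\}$ and $\delta>0$, define

$$\varphi_k(\delta)=4^{-k}\delta^4+4^k\delta^2=\delta^3\Big(\frac{\delta}{4^k}+\frac{4^k}{\delta}\Big),$$

and put $\varphi_k(0)=0$. For $i\neq j$, the ratio $\delta_{ij}/4^k$ lies in $(1/2,2)$ if $k=l(i,j)$, and outside $[1/2,2]$ otherwise. Hence $k=l(i,j)$ is the unique minimizer of $\varphi_k(\delta_{ij})$.

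Let $A_{ij}=\min_k\varphi_k(\delta_{ij})$ and

$$q_k(x)=\sum_{i,j}\big(\varphi_k(\delta_{ij})-A_{ij}\big)x_ix_j.$$

On $F_n$ we have $q_k\ge0$, with equality if and only if $l(i,j)=k$ for all distinct $i,j\in\operatorname{supp}x$. Three binary strings cannot pairwise differ in the same position. Therefore $x\in F_2$ if and only if $q_k(x)=0$ for some $k$.

With $\mu_p=\sum_it_i^px_i$, expanding the powers gives, on $F_n$,

$$q_k=2(4^{-k}\mu_4)-8(4^{-k}\mu_3)\mu_1+6(4^{-k}\mu_2)\mu_2+2(4^k\mu_2)-2(4^k\mu_1)\mu_1-x^\top Ax.$$

Represent $k=\sum_{p<b}2^p\beta_p$ by $b$ bits. Multiplication by $4^{\pm k}$ is the composition of the $b$ maps

$$a\mapsto a+(4^{\pm2^p}-1)\beta_pa.$$

Each of the five parenthesized quantities thus takes $b$ switches. In the resulting program of size $6b$, the value $q_k$ is a single quadratic polynomial in $(x,y)$. Apply Lemma 3.1. ∎

### 3.3 The case of small sparsity

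The next construction balances the number of hash functions against the number of bits in a hash value.

**Proposition 3.2.** $m(n,\rho)=O\big(\rho^2(\sqrt{\log n}+\log\rho)\big)$.

*Proof.* Put $k=\lceil\sqrt{\log n}\rceil$, $b=k+\lceil2\log\rho\rceil$ and $L=\rho k$. A random map $[n]\to\{0,\dots,2^b-1\}$ fails to be injective on a given $\rho$-set with probability at most $\binom\rho22^{-b}<2^{-k}$. Since $n^\rho2^{-kL}\le1$, there are maps $h_1,\dots,h_L$ such that, on every $\rho$-set, at least one of them is injective.

Let $t_i=i/n$. The program has the following variables:

- bits $\beta_1,\dots,\beta_L$ with sum 1;
- integers $\alpha_1,\dots,\alpha_\rho$ of $b$ bits each, with $\alpha_{a+1}\ge\alpha_a+1$;
- weights $r_{a,\tau}$ for $a\in[\rho]$ and $\tau\in\{0,1,2\}$.

It imposes the equations

$$\sum_{l=1}^L\beta_l\sum_{i=1}^nh_l(i)^p\,t_i^\tau x_i=\sum_{a=1}^\rho\alpha_a^p\,r_{a,\tau},\qquad0\le p\le2\rho,\quad\tau\in\{0,1,2\}.\tag{2}$$

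The left-hand sides take $O(\rho L)$ switches. The right-hand sides take $O(\rho^2b)$ switches, by repeated multiplication with $\alpha_a$. The size is therefore $O(\rho^2b)$.

Consider a run, and let $h=h_l$ for the index $l$ with $\beta_l=1$. By (2),

$$\sum_if(h(i))\,t_i^\tau x_i=\sum_af(\alpha_a)\,r_{a,\tau}$$

for every polynomial $f$ of degree at most $2\rho$. Taking $\tau=0$ and $f(\xi)=\prod_a(\xi-\alpha_a)^2$ shows that $h$ maps $\operatorname{supp}x$ into $\{\alpha_1,\dots,\alpha_\rho\}$. Taking Lagrange interpolation polynomials then gives $r_{a,\tau}=\sum_{i:\,h(i)=\alpha_a}t_i^\tau x_i$. Consequently,

$$q_0:=\sum_a\big(r_{a,0}r_{a,2}-r_{a,1}^2\big)=\sum_{i<j:\ h(i)=h(j)}(t_i-t_j)^2x_ix_j\ \ge0.$$

If $q_0=0$, then $h$ is injective on $\operatorname{supp}x$, so $x\in F_\rho$.

Conversely, let $x\in F_\rho$. Choose a $\rho$-set $S\supseteq\operatorname{supp}x$ and a map $h_l$ that is injective on $S$. Let the $\alpha_a$ be the values of $h_l$ on $S$, and put $r_{a,\tau}=t_i^\tau x_i$ for the index $i\in S$ with $h_l(i)=\alpha_a$. This gives a run with $q_0=0$. Apply Lemma 3.1. ∎

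### 3.4 The case of arbitrary sparsity

To make the dependence on $\rho$ linear, we let the program guess the sparse vector and compare it with $x$ through a small number of linear measurements.

Put $\nu=\lceil\log(16n)\rceil$, $\kappa=\lceil\log(16\rho)\rceil$ and $D=\lceil\log n\rceil+1$. Using binary expansions, identify $[n]$ with a subset of the field with $2^\nu$ elements. A *polynomial hash function* maps $i$ to the integer formed by the first $\kappa$ bits of $f(i)$, where $f$ is a polynomial of degree less than $\rho$ over this field.

**Lemma 3.2.** *There are polynomial hash functions $g_1,\dots,g_D$ with the following property. If $x\in\mathbb R^n_+$ and $\hat x\in C_\rho$ satisfy*

$$\sum_{i:\,g_l(i)=c}i^\tau x_i=\sum_{i:\,g_l(i)=c}i^\tau\hat x_i\qquad\text{for all }l\in[D],\ 0\le c<2^\kappa,\ \tau\in\{0,1,2\},\tag{3}$$

*then $x=\hat x$.*

*Proof.* For uniformly random $f$, the hash values of any $\rho$ distinct indices are independent and uniform. Let $S$ be an $s$-set with $2\le s\le\rho$. If no hash value occurs exactly once on $S$, then at least $s/2$ elements repeat the value of an earlier element. This has probability at most

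$$2^s(\rho/2^\kappa)^{s/2}\le2^{-s}.$$

Since $\sum_{s\ge2}n^s2^{-sD}<1$, we can choose $g_1,\dots,g_D$ so that, on each nonempty set of size at most $\rho$, some $g_l$ takes some value exactly once.

We now use induction on $\|\hat x\|_0$. If $\hat x=0$, then (3) with $\tau=0$ gives $x=0$. Otherwise, choose $l$ and $c$ such that exactly one $j\in\operatorname{supp}\hat x$ has $g_l(j)=c$. By (3),

$$\sum_{i:\,g_l(i)=c}(i-j)^2x_i=0.$$

So all $x_i$ with $g_l(i)=c$ and $i\ne j$ vanish, and (3) with $\tau=0$ gives $x_j=\hat x_j$. Setting both of these entries to zero preserves (3), and the induction hypothesis applies. ∎

We need two classical facts.

- Over a commutative ring, a polynomial of degree less than $\rho$ can be evaluated at $\rho$ points by a straight-line program with $O(\rho\log^3\rho)$ additions, subtractions and multiplications [14, Chapters 8 and 10].
- There is a sorting network for $T$ inputs with $O(T\log^2T)$ comparators [3].

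**Proposition 3.3.** $m(n,\rho)=O(\rho\log^6n)$.

*Proof.* The program has integers $i_1,\dots,i_\rho\in[n]$, given by $\nu$ bits each, and weights $\lambda_1,\dots,\lambda_\rho$. These represent $\hat x=\sum_a\lambda_ae^{i_a}\in C_\rho$, whose entries are not variables of the program. By Lemma 3.2 and Lemma 3.1 with $q_0=0$, it suffices to express (3) in size $O(\rho\log^6n)$.

The products $i_a^\tau\lambda_a$ take $O(\rho\nu)$ switches in total. Now fix $l$. A field operation takes $O(\nu^2)$ Boolean gates, so the values $g_l(i_1),\dots,g_l(i_\rho)$ can be computed in size $O(\rho\log^5n)$.

Form $T=\rho+2^\kappa=O(\rho)$ records, each consisting of a key and a value in $\mathbb R^3$:

- for $a\in[\rho]$, the key $g_l(i_a)$ with the value $(1,i_a,i_a^2)\lambda_a$;
- for $0\le c<2^\kappa$, the key $c$ with the value $-\sum_{i:\,g_l(i)=c}(1,i,i^2)x_i$.

For this $l$, condition (3) says that the values belonging to each key sum to zero.

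Pass the records through a sorting network in which each comparator is replaced by the map

$$(r,r')\mapsto\big(r+\beta(r'-r),\ r'-\beta(r'-r)\big),$$

with its own bit $\beta$. Every setting of these bits permutes the records, and some setting sorts them by key. Let $c_1,\dots,c_T$ be the output keys, and let $\sigma_t$ be the sum of the first $t$ output values. With new bits $\beta_t$, impose

$$0\le c_{t+1}-c_t\le2^\kappa\beta_t,\qquad\beta_t\sigma_t=0\quad(t<T),\qquad\sigma_T=0.$$

These constraints force the keys to be sorted and the partial sums to vanish wherever the key changes. They can therefore be satisfied if and only if (3) holds for this $l$. They and the network add $O(\rho\log^2n)$ to the size. Summing over the $D=O(\log n)$ values of $l$ completes the proof. ∎

## 4 Lower bounds on the order

In this section, $(B,H)$ is an exact formulation with $m$ auxiliary variables, and $2\le\rho\le n-1$.

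### 4.1 One auxiliary variable per nonzero entry

If $m<\rho$, a factorization into sparse vectors can be rotated into one that contains a vector with too large a support.

**Proposition 4.1.** $m\ge\rho$.

*Proof.* Deleting coordinates of $x$ preserves exactness, by Proposition 2.1. We may thus assume that $n=\rho+1\ge3$.

For each $i\in[n]$, choose $n-1$ linearly independent nonnegative vectors with support $[n]\setminus\{i\}$. List all of them as $x^1,\dots,x^r$, and let $R_i=\{k:x^k_i=0\}$. The sets $R_i$ partition $[r]$. Choose $z^k=(x^k,w^k)\in V$, and let $b_1,\dots,b_n,c_1,\dots,c_m\in\mathbb R^r_+$ be the rows of the matrix with columns $z^k$.

We will construct nonzero vectors $d_1,\dots,d_n$ with $\operatorname{supp}d_i\subseteq R_i$. Suppose that $d_i$ has been found for all $i$ in a set $T\subsetneq[n]$, and that

$$L_T:=\operatorname{span}\big(\{c_1,\dots,c_m\}\cup\{b_i,d_i:i\in T\}\big)\quad\text{satisfies}\quad\dim L_T\le m+|T|.\tag{4}$$

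This holds for $T=\emptyset$. Let $\mathcal A$ be the space of skew-symmetric $r\times r$ matrices that annihilate $L_T$.

Suppose that some $\Omega\in\mathcal A$ satisfies $(\Omega b_i)_k>0$ for all $i\notin T$ and $k\in R_i$. For small $\varepsilon>0$, the orthogonal matrix $\exp(\varepsilon\Omega)$ fixes every $c_t$ and every $b_i$ with $i\in T$. It maps each remaining $b_i$ to a strictly positive vector. Applying it to all rows gives another nonnegative factorization of $\sum_kz^k(z^k)^\top$. By Lemma 2.1(i), the new columns lie in $V$. But for $i\notin T$ and $k\in R_i$, the $x$-part of column $k$ now has $n$ positive entries, a contradiction.

By Gordan's theorem, there are therefore a nonempty set $T'\subseteq[n]\setminus T$ and nonzero vectors $d_i\ge0$ supported in $R_i$, for $i\in T'$, such that

$$\sum_{i\in T'}d_i^\top\Omega b_i=0\qquad\text{for all }\Omega\in\mathcal A.$$

Taking $\Omega=pq^\top-qp^\top$ gives

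$$\sum_{i\in T'}\big[(d_i^\top p)(b_i^\top q)-(b_i^\top p)(d_i^\top q)\big]=0\qquad\text{for all }p,q\in L_T^\perp.$$

So the image of $L_T^\perp$ under $p\mapsto(d_i^\top p,b_i^\top p)_{i\in T'}$ is isotropic for a nondegenerate bilinear form on $\mathbb R^{2|T'|}$. Its dimension is therefore at most $|T'|$. This dimension equals $\dim L_{T\cup T'}-\dim L_T$, so (4) holds for $T\cup T'$. Iterating, we reach

$$\dim L_{[n]}\le m+n.$$

On the other hand, the $b_i$ are linearly independent because the $x^k$ span $\mathbb R^n$. The $d_i$ are linearly independent because their supports are disjoint. We claim that the two spans intersect in dimension at most one.

Otherwise, there is a two-dimensional subspace $G\subseteq\mathbb R^n$ such that $\sum_j\gamma_jb_j\in\operatorname{span}\{d_1,\dots,d_n\}$ for all $\gamma\in G$. On $R_i$, all these vectors are multiples of $d_i$. Hence some nonzero $\gamma\in G$ has $\gamma^\top x^k=0$ for all $k\in R_i$, which makes $\gamma$ a multiple of $e^i$. Thus $G$ contains all $n\ge3$ unit vectors, which is impossible.

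It follows that $2n-1\le\dim L_{[n]}\le m+n$, that is, $m\ge n-1=\rho$. ∎

### 4.2 A coloring of the supports, and the case $\rho=2$

The two remaining bounds follow from a combinatorial structure that is present in every exact formulation.

**Lemma 4.1.** *There are a coloring of the $\rho$-subsets of $[n]$ with at most $2^m$ colors, a matrix $M^W\in\mathcal S^n$ for each color $W$, and vectors $\psi_1,\dots,\psi_n\in\mathbb R^{2m}$ such that:*

*(a) $M^W_{S,S}=O$ if $S$ has color $W$;*

*(b) $M^W_{S,S'}\ne O$ if $S\ne S'$ both have color $W$;*

*(c) for any two colors $W,W'$, there is a matrix $G$ with $M^W_{ij}-M^{W'}_{ij}=\psi_i^\top G\psi_j$ for all $i,j$.*

*Proof.* Since $U$ projects onto the whole $x$-space, $\operatorname{rank}B\le m$. We may thus assume that $B=(B^x\ B^w)$ has $m$ rows. Let $\psi_1,\dots,\psi_n$ be the columns of

$$\Psi=\begin{pmatrix}B^x\\H^{wx}\end{pmatrix}.$$

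For $W\subseteq[m]$, define

$$N_W=\{y\in\mathbb R^m:\operatorname{supp}y\subseteq W,\ B^wy=0\},$$

$$L_W=\{(x,w)\in U:\operatorname{supp}w\subseteq W,\ \ y^\top(H^{wx}x+H^{ww}w)=0\text{ for all }y\in N_W\}.$$

By Lemma 2.1(ii), each $(x,w)\in V$ with $\operatorname{supp}w=W$ lies in $L_W$. Two elements of $L_W$ with the same $x$-part differ by a vector $(0,y)$ with $y\in N_W$. Such a vector is $H$-orthogonal to all of $L_W$.

For given $x$, the condition $(x,w)\in L_W$ is a linear system in $w$ whose right-hand side depends linearly on $\Psi x$. Using a pseudoinverse, we obtain a matrix $\Phi_W$ such that $w=\Phi_W\Psi x$ solves this system whenever it is solvable. Put

$$M^W=\begin{pmatrix}I\\\Phi_W\Psi\end{pmatrix}^{\!\top}H\begin{pmatrix}I\\\Phi_W\Psi\end{pmatrix}.$$

By the preceding paragraph,

$$z^\top Hz'=x^\top M^Wx'\qquad\text{for all }z=(x,w),\ z'=(x',w')\text{ in }L_W.\tag{5}$$

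Since $H^{wx}$ consists of rows of $\Psi$, we have $M^W-H^{xx}=\Psi^\top G^W\Psi$ for some matrix $G^W$. This proves (c).

For a $\rho$-set $S$, let

$$X_{S,W}=\{x:\ \operatorname{supp}x=S,\ (x,w)\in V\text{ for some }w\text{ with }\operatorname{supp}w=W\}.$$

As $W$ varies, these finitely many sets cover the open positive orthant of $\mathbb R^S$. One of them therefore spans $\mathbb R^S$. Color $S$ by a corresponding $W$.

Let $S$ and $S'$ have color $W$. Take $x\in X_{S,W}$ and $x'\in X_{S',W}$, with corresponding $z,z'\in V$.

If $S=S'$, then $z$ and $z'$ have the same support. Lemma 2.1(ii) and (5) give $x^\top M^Wx'=0$, and (a) follows because $X_{S,W}$ spans $\mathbb R^S$.

If $S\ne S'$, then $x+x'\notin C_\rho$, so $z+z'\in K\setminus V$. Hence

$$0<(z+z')^\top H(z+z')=2x^\top M^Wx',$$

which proves (b). ∎

**Proposition 4.2.** *If $\rho=2$, then $m\ge\frac12\log\log n$.*

*Proof.* Lemma 4.1 colors the edges of the complete graph on $[n]$. If a triangle had all three edges of color $W$, then $M^W$ would vanish on its vertex set by (a), contradicting (b).

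A complete graph whose edges can be colored with $c$ colors without a monochromatic triangle has at most $3\,c!$ vertices [18]. With $c=2^m$, and since $m\ge2$ by Proposition 4.1, we get

$$\log n\le2+m2^m\le4^m.\qquad∎$$

### 4.3 The case $\rho\ge3$

The proof of Proposition 3.1 stores information in an $n\times n$ matrix $A$ at no cost. For $\rho\ge3$, supports of different colors overlap enough to cancel such a matrix by subtraction.

**Proposition 4.3.** *If $\rho\ge3$, then $m\ge\frac\rho{20}\sqrt{\log(2n/\rho)}$.*

*Proof.* Put $p=\lfloor\rho/3\rfloor$, $r=\lceil\rho/10\rceil$ and $h=\lfloor\rho/2\rfloor$. Then

$$1\le r\le p,\qquad3p\le\rho\le5p,\qquad5(r-1)\le h,\qquad rp\ge\rho^2/50.$$

*Step 1: choosing a subset of the indices.* Let $\theta=(2m+4)/(rp)$, and write $d(J)=\dim\operatorname{span}\{\psi_i:i\in J\}$. Choose $I\subseteq[n]$ to maximize $|I|\,2^{-\theta d(I)}$, and let $N=|I|$. Then

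$$N\ge n\,2^{-2m\theta},\tag{6}$$

$$|J|\le2^{-\theta r}N\quad\text{for all }J\subseteq I\text{ with }d(J)\le d(I)-r.\tag{7}$$

We will show that

$$N\le2\rho\cdot2^{2(m+1)/\rho}.\tag{8}$$

For this purpose, we may assume that $N\ge2\rho$.

*Step 2: most pairs of blocks are good.* Call an ordered pair $(A,A')$ of disjoint $p$-subsets of $I$ *bad* if, for some colors $W,W'$, the matrix $\Delta=M^W-M^{W'}$ satisfies

$$\Delta_{A\cup A',A}=O\qquad\text{and}\qquad\operatorname{rank}\Delta_{I,A}\ge r.$$

Fix $A,W,W'$ with $\operatorname{rank}\Delta_{I,A}\ge r$, and let $J\subseteq I$ index the zero rows of $\Delta_{I,A}$. By Lemma 4.1(c), row $i$ of this matrix is the image of $\psi_i$ under a fixed linear map. That map has rank at least $r$ on $\operatorname{span}\{\psi_i:i\in I\}$, so $d(J)\le d(I)-r$.

For a uniformly random $p$-set $A'\subseteq I\setminus A$, inequality (7) gives

$$\Pr[A\cup A'\subseteq J]\le(|J|/N)^p\le2^{-\theta rp}=2^{-2m-4}.$$

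There are at most $4^m$ pairs of colors. Hence a uniformly random pair $(A,A')$ is bad with probability at most $1/16$.

Call a $\rho$-set $S\subseteq I$ *good* if it contains five pairs $(A_k,A_k')$, none of them bad, with $S=A_1\cup\dots\cup A_5$. To count good sets, fix five $p$-subsets of $[\rho]$ that cover $[\rho]$, and pair each with a $p$-subset disjoint from it. Map $[\rho]$ into $I$ by a uniformly random injection. Each of the five image pairs is uniformly distributed, so with probability at least $11/16$ none is bad. In particular, at least half of the $\rho$-subsets of $I$ are good.

*Step 3: good sets have low rank.* Let $S$ be good, of color $W$, and let $(A,A')$ be one of its five pairs. We claim that $\operatorname{rank}M^W_{I,A}<r$.

Otherwise, there is an $r$-set $T\subseteq I$ with $\operatorname{rank}M^W_{T,A}=r$. Since $|A\cup A'\cup T|\le3p\le\rho$, some $\rho$-set contains $A\cup A'\cup T$. Let $W'$ be its color. By Lemma 4.1(a),

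$$M^{W}_{A\cup A',A}=O\qquad\text{and}\qquad M^{W'}_{A\cup A'\cup T,A}=O.$$

So $\Delta=M^W-M^{W'}$ has $\Delta_{A\cup A',A}=O$, while $\Delta_{T,A}=M^W_{T,A}$ has rank $r$. This makes $(A,A')$ bad, a contradiction.

Summing over the five pairs, we obtain

$$\operatorname{rank}M^W_{I,S}\le5(r-1)\le h.$$

*Step 4: counting the good sets.* For a good set $S$ of color $W$, choose an $h$-set $S_0\subseteq S$ whose columns span the column space of $M^W_{I,S}$. Let $S'\subseteq I$ be any $\rho$-set of color $W$ that contains $S_0$. Lemma 4.1(a) gives $M^W_{S',S_0}=O$, and hence $M^W_{S',S}=O$. By Lemma 4.1(b), $S'=S$.

A good set is thus determined by the pair $(W,S_0)$, so $\frac12\binom N\rho\le2^m\binom Nh$. Since $N\ge2\rho$,

$$2^{m+1}\ge\prod_{j=h+1}^\rho\frac{N-j+1}{j}\ge\Big(\frac N{2\rho}\Big)^{\rho/2}.$$

This proves (8).

Finally, $m\ge\rho\ge3$ by Proposition 4.1. Combining (6) and (8) gives

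$$\log\frac{2n}\rho\le2m\theta+2+\frac{2(m+1)}\rho\le\frac{200\,m(m+2)}{\rho^2}+5\Big(\frac m\rho\Big)^2\le400\Big(\frac m\rho\Big)^2.\qquad∎$$

**Remark 1.** For fixed $\rho$, it is not essential that $x$ is a block of $z$. Suppose instead that $AV=C_\rho$ for a nonnegative $n\times(n+m)$ matrix $A$, where $n-m\ge\rho$. For each $i$, some column of $A$ is a positive multiple of $e^i$. Select one such column and rescale it to $e^i$. In each remaining nonzero column, mark one row with a positive entry.

Now restrict $x$ to $n-m$ unmarked rows. This forces the variables of all remaining nonzero columns to vanish, and leaves an exact formulation in the sense of Section 2. Hence $m\ge m(n-m,\rho)$, and the rates $\log\log n$ and $\sqrt{\log n}$ remain optimal.

## 5 Discussion, conclusions and outlook

We have determined the number of auxiliary variables in the smallest exact formulation of the sparse StQP up to a constant factor for every fixed $\rho$, up to a polylogarithmic factor for all $\rho$, and exactly for $\rho=n-1$. In particular, the order $3n+1$ of [7] can be replaced by $n+o(n)$ whenever $\rho=o(n/\log^6n)$. No such reduction is possible if $\rho<n$ is proportional to $n$.

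These results concern size only. The hash functions in Sections 3.3 and 3.4 come from the probabilistic method, and the constants are large. We make no claim about the quality of the DNN relaxations of the new formulations. It would be useful to know the smallest order at which an exact formulation has a DNN relaxation as strong as those of [7].

Two further questions remain open. The first is whether the lower bound $\rho\sqrt{\log(2n/\rho)}$ is attained up to an absolute constant for all $3\le\rho\le n-1$. The second concerns wider classes of formulations. Proposition 4.1 uses only Lemma 2.1(i) and the projection property of $V$, so it extends to arbitrary faces of $\mathcal{CP}_{n+m}$, as considered in [21]. We do not know whether Proposition 4.3 extends to such faces, and none of our lower bounds is claimed for arbitrary conic lifts in the sense of [17].
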